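\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs}
\newtheorem{myTheo}{Theorem}
\newtheorem{myPro}{Proposition}
\newtheorem{myLem}{Lemma}
\newtheorem{myCor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}

\begin{document}
\title{The Stability Phase Diagram of Mini-Batch Diffusion Adaptation for Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion adaptation spreads the $M$ rows of a measurement matrix over $P$ nodes. It is fast because cooperation permits a step size up to $P$ times that of a single filter. The theory behind this gain assumes fresh data at every iteration, whereas the nodes draw repeatedly from a finite store.
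In this paper we determine, up to factors $M^{o(1)}$, the stable step sizes of mini-batch diffusion LMS, that is, of decentralized stochastic gradient descent, on a fixed Gaussian system and a rapidly mixing network. We cover the range in which each node alone is stable in the mean. The error blows up in an explicit union of intervals, one for each length of a burst of repeated draws, and it converges almost surely outside them.
For bounded degree and batch size there are three consequences. Linear speedup ends at $P=M^{1/3}$, although fresh-data theory predicts $M^{1/2}$. Beyond that point, mean-square analysis underestimates the usable step size by a power of $M$. Moreover, the stable step sizes need not form an interval. Finally, we prove that skipping recently drawn rows restores linear speedup up to $P=M^{1/2}$.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) reconstructs a sparse vector $x\in\mathbb R^N$ from $M<N$ measurements $y=\Theta x+v$. The $l_0$-LMS algorithm \cite{Jin} does this one row of $\Theta$ at a time. When $\Theta$ is too large for one machine, He, Wang, Wang and Chen \cite{He} proposed dividing its rows among $P$ nodes that cooperate by diffusion \cite{Lopes,Sayed}. They found that reconstruction speed is governed by the step size, and that a network tolerates a much larger step size than one filter. The main theoretical question about the method is therefore which step sizes are stable.

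The available answer treats the regressors as independent of the estimates. Under this assumption, \cite{He} shows that the gain in step size can approach $P$. Vogels, Hendrikx and Jaggi \cite{Vogels} later expressed the exact mean-square rate for fresh Gaussian data through an effective number of neighbours. On a symmetric bounded-degree expander, their formula gives a gain of order $\min\{P,\sqrt N\}$.

The fastest algorithm in \cite{He}, however, draws random mini-batches from the stored rows, and it was not analyzed there. The authors report that it can become unstable at large step sizes, and that its step size limit grows little on large networks. Without regularization this algorithm is ordinary decentralized stochastic gradient descent (SGD) on a finite data set. The general theory of that method \cite{Lian,Koloskova}, including recent refinements \cite{Takezawa,Versini}, bounds expected errors under sufficient conditions on the step size. It does not locate the step sizes at which a typical run fails.

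In this paper we locate them. The mechanism is as follows. A large step overcorrects the local estimate, and averaging needs a few iterations to dilute the excess. If the node draws the same row again in the meantime, the excess is multiplied. Long bursts of repeats are very harmful but very rare. They matter only if they occur before the algorithm has had time to converge. Increasing the step size strengthens each burst, but it also shortens this time. Each burst length therefore produces a \emph{bounded} interval of unstable step sizes. Theorem~\ref{main} gives these intervals and proves that there is no other instability in the range considered. For sparse networks and small batches it has the following consequences.
\begin{itemize}
\item Linear speedup holds up to $P=M^{1/3}$ and no further.
\item For larger $P$, independence theory is too optimistic and exact mean-square theory is too pessimistic, each by a power of $M$.
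\item For infinitely many ranges of $\log P/\log M$, an unstable algorithm becomes stable when its step size is \emph{increased}.
\end{itemize}
We also propose a repeat guard that removes the bursts at no communication cost. It lowers the best convergence time from $M^{2/3+o(1)}$ to $M^{1/2+o(1)}$ iterations.

Several earlier ideas are related to ours. Douglas and Pan \cite{Douglas} showed that dependent regressors can lower the mean-square step size limit of a single filter. Nascimento and Sayed \cite{Nascimento} showed that a single LMS filter can converge almost surely while its mean-square error diverges. Heavy tails caused by multiplicative noise in decentralized SGD are studied in \cite{Gurbuzbalaban}, and sampling without replacement over networks in \cite{Yuan}. Comparing the weight of a rare event with its frequency is familiar from the random energy model \cite{Derrida}, and removing rare events from a second moment is a standard device. To our knowledge, the intervals, the cube-root limit and the return of stability found here are new.

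Section II describes the algorithm and the assumptions. Section III proposes the guard. Section IV states the convergence results, Section V evaluates them in examples, and Section VI concludes. The main proofs are in the appendices.

\section{Mini-Batch Diffusion Adaptation with Stored Data}

Each node stores $L=M/P$ rows $\theta_j^T$ of $\Theta$, and $k(j)$ denotes the owner of row $j$. At iteration $i$, node $k$ draws a uniformly random set $\mathcal B_k(i)$ of $Q$ of its rows, independently across nodes and iterations. Starting from $w_k(0)=0$, it computes
\begin{equation}\label{alg}
\begin{aligned}
\psi_k(i+1)={}&w_k(i)+\frac{\mu}{Q}\sum_{j\in\mathcal B_k(i)}\big(y_j-\theta_j^Tw_k(i)\big)\theta_j\\
&+\mu\xi z_\delta(w_k(i)),\\
w_k(i+1)={}&\sum_lW_{kl}\psi_l(i+1).
\end{aligned}
\end{equation}
The combination matrix $W$ is nonnegative with unit row sums, and need not be symmetric. Of the zero attractor $z_\delta$ we use only the bound $\|z_\delta\|_\infty\le\delta$.

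Eq.~(\ref{alg}) is the ATC-MB-D$l_0$-LMS algorithm of \cite{He}, in the version without gradient exchange, and without the heuristic that rejects sudden changes of sparsity. For $\xi=0$ it is decentralized SGD.

We use the normalized step size and the errors
\[
\eta=\mu N/M,\qquad e_k(i)=\Theta^\dagger(\Theta w_k(i)-y).
\]
A single filter with $Q=1$ needs $\eta$ below about $2$. The quantity $\Err(i)=\max_k\|e_k(i)\|$ is the largest distance of an estimate from the set $\{w:\Theta w=y\}$. If $\xi=0$, then $e_k(i)=w_k(i)-\Theta^\dagger y$.

All limits are for $M\to\infty$. We write $a\prec b$ for $a\le M^{o(1)}b$, and $a\asymp b$ if also $b\prec a$. We write $a\ll b$ if $a\le M^{-c}b$ for a constant $c>0$ and all large $M$. The implied factors are deterministic and do not depend on time. Our assumptions are the following.

\textbf{A1}. $\Theta$ has i.i.d.\ $\mathcal N(0,1/M)$ entries, with $(1+c)M\le N\prec M$ for a constant $c>0$. The signal $x\ne0$ is deterministic. The noise is independent of $\Theta$ and has i.i.d.\ centered Gaussian entries, possibly zero.

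\textbf{A2}. There are a probability vector $\pi$, an integer $1\le t_0\prec1$ and a number $D\ge1$ such that $\pi^TW=\pi^T$, $\pi_k\asymp1/P$ uniformly in $k$, and
\begin{gather*}
\max_k\sum_l|(W^{t_0})_{kl}-\pi_l|\le\tfrac12,\\
\min_kW_{kk}\asymp\max_{k,l}W_{kl}\asymp1/D .
\end{gather*}

\textbf{A3}. $P\asymp M^p$, $Q\asymp M^q$, $D\asymp M^d$ and $\eta\asymp M^h$, with constants $0<p<1$ and $q,d,h\ge0$. We put $\ell=1-p$, so that $L\asymp M^\ell$, and require $q<\ell$.

In A2, $D$ plays the role of the degree. Bounded-degree expanders and hypercubes with the averaging weights of \cite{He} satisfy A2 with $d=0$. We fix the memory length
\[
\tau=t_0\lceil4\log M\rceil\prec1 .
\]

\textbf{Remark 1}: The classical condition for diffusion is that each node alone be stable in the mean \cite{Sayed}. Here it reads $\eta<(2+o(1))L$. We therefore analyze Eq.~(\ref{alg}) for $h<\ell$. The guarded algorithm will not need this restriction.

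\section{Proposed Repeat Guard}

The guard prevents a row from acting again before its previous correction has spread over the network. It is summarized in Algorithm~1. Each node only has to remember $Q\tau$ row indices.

\begin{algorithm}
\caption{Guarded mini-batch diffusion, iteration $i$ at node $k$}
\begin{algorithmic}
\STATE \textbf{Sampling:} Draw $\mathcal B_k(i)$ as in Section II.
\STATE \textbf{Guard:} Let $\mathcal B'_k(i)=\mathcal B_k(i)\setminus\bigcup_{1\le t\le\min(\tau,i)}\mathcal B_k(i-t)$.
\STATE \textbf{Adaptation:} Compute $\psi_k(i+1)$ by Eq.~(\ref{alg}), summing over $\mathcal B'_k(i)$ and keeping the factor $\mu/Q$.
\STATE \textbf{Combination:} $w_k(i+1)=\sum_lW_{kl}\psi_l(i+1)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Recursion form derivation}

Let $U=\sqrt{M/N}\,\Theta$, with rows $u_j^T$, and let $G=UU^T$. The subscript $[kl]$ denotes the $L\times L$ block that belongs to nodes $k$ and $l$.

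\begin{myLem}\label{data}
There are constants $c_0,c_1,C>0$ such that, with $\vartheta=c_1\sqrt{M/N}\le1$ and with probability tending to one, the following hold for all $z\in\mathbb R^M$ and all $k,l$:
\begin{gather}
c_0\|z\|\le\|U^Tz\|\le3\|z\|,\label{D1}\\
\|(G-I)_{[kl]}\|\le CP^{-1/2},\label{D2}\\
\|Gz\|_1\ge12\vartheta\sqrt M\|z\|-C\|z\|_1,\label{D3}\\
\|U\Theta^\dagger y\|_1\ge\vartheta\sqrt M\|\Theta^\dagger y\|>0.\label{D4}
\end{gather}
\end{myLem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

From now on the data are \emph{fixed} and satisfy Eqs.~(\ref{D1})--(\ref{D4}), and $M$ is large. Probabilities and expectations refer only to the batches. Let $\mathcal F_i$ be generated by the batches before iteration $i$.

Three numbers control the dynamics:
\[
s=\frac QL,\qquad \omega=\frac{\eta}{PQ},\qquad g=\frac{\eta}{DQ}.
\]
They are the probability of drawing a given row, the effect of one draw on the network average, and the gain of a repeated draw. Note that $\omega s=\eta/M$.

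Let $b_j(i)$ indicate that row $j$ is drawn at iteration $i$, and put $\omega_j=\eta\pi_{k(j)}/Q\asymp\omega$. Define the local residuals and the corrections by
\[
\rho_j(i)=u_j^Te_{k(j)}(i),\qquad \zeta_j(i)=\omega_jb_j(i)\rho_j(i),
\]
with $\zeta(i)=0$ for $i<0$. Starting from $m(0)=\sum_k\pi_ke_k(0)$, let
\begin{equation}\label{mrec}
m(i+1)=m(i)-U^T\zeta(i),\qquad r(i)=Um(i).
\end{equation}
For $\xi=0$, $m(i)$ is the average error $\sum_k\pi_ke_k(i)$. In general it differs from that average by at most $i\mu\xi\delta\sqrt N$. Since $m$ lies in the row space of $U$, we have $c_0\|m\|\le\|r\|\le3\|m\|$.

Finally, put $V^{(t)}=W^t-\mathbf1\pi^T$ and
\[
\Delta(i)=4e^{-i/\tau}\max_k\|e_k(0)-m(0)\|+i\mu\xi\delta\sqrt N .
\]

\begin{myLem}\label{dec}
For any initial estimates, $\rho=r+a+\chi$, where
\begin{equation}\label{echo}
a_j(i)=-\frac1{\pi_k}\sum_{t=1}^{\tau}V^{(t)}_{kk}\zeta_j(i-t),\qquad k=k(j).
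\end{equation}
With $Z(i)=\sum_{t\ge1}e^{-t/\tau}\|\zeta(i-t)\|^2+\Delta(i)^2$, we have
\begin{gather}
\omega|a_j(i)|\prec g\sum_{t=1}^\tau|\zeta_j(i-t)|,\label{abound}\\
\|\chi(i)\|^2\prec PZ(i),\label{chibound}\\
\Err(i)^2\prec\|m(i)\|^2+P^2Z(i).\label{ebound}
\end{gather}
\end{myLem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The term $a_j$ is the echo of the recent corrections of row $j$ itself. The term $\chi$ is mainly crosstalk from other rows.

\subsection{Conditions for convergence and divergence}

We first explain the formula informally. The error needs about $M/\eta$ iterations to halve, and the network makes $M/\omega$ draws in that time. A draw is followed by $n$ quick repeats with probability about $s^n$. Such a burst moves the average by $\omega g^n$ times a residual, and a typical residual has size $\|m\|/\sqrt M$. The expected number of these bursts, and their total squared effect relative to $\|m\|^2$, are thus about
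\[
F_n=\frac{Ms^n}{\omega},\qquad \Lambda_n=\omega(g^2s)^n .
\]
For $n=0,1,2,\dots$ define
\begin{equation}\label{ends}
\begin{aligned}
h_n^-&=\frac{p+q+n(\ell+q+2d)}{2n+1},\\
h_n^+&=1+p+q-n(\ell-q).
\end{aligned}
\end{equation}
Then $\Lambda_n\asymp M^{(2n+1)(h-h_n^-)}$ and $F_n\asymp M^{h_n^+-h}$. Bursts with $n$ repeats are both strong enough and frequent enough exactly when $h_n^-<h<h_n^+$. Our main result shows that this criterion decides stability.

\begin{myTheo}\label{main}
Assume A1--A3, $h<\ell$ and $\xi=0$.

(a) \emph{Convergence.} Suppose that for every $n\ge0$, either $h<h_n^-$ or $h>h_n^+$. Fix $\epsilon>0$. With probability $1-o(1)$,
\begin{equation}\label{conv}
\Err(i)\le M^4\exp\big(-i\eta M^{-1-\epsilon}\big)\Err(0)
\end{equation}
for all $i\ge0$. Almost surely, Eq.~(\ref{conv}) holds for all large $i$. The time scale is sharp: with probability $1-o(1)$, $\Err(i)\ge\Err(0)/2$ for all $i\le M^{1-\epsilon}/\eta$.

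(b) \emph{Blow-up.} Suppose that $h_n^-<h<h_n^+$ for some $n\ge0$. Then there is a constant $c>0$ such that, for every integer $t\ge1$,
\begin{equation}\label{div}
\Prob\Big(\max_{i\le tM^{1-c}/\eta}\Err(i)\ge2^t\Err(0)\Big)\ge(1-M^{-c})^t .
\end{equation}
\end{myTheo}
\begin{IEEEproof}See Appendices B, C and D.\end{IEEEproof}

We call $h$ \emph{stable} in case (a) and \emph{unstable} in case (b). Only finitely many endpoints are left undecided. In the stable case the speedup over a single filter is $\eta$, up to a factor $M^{o(1)}$. In the unstable case, take $t=\lceil M^{c/2}\rceil$. With probability tending to one, the error then grows by a factor $2^{M^{c/2}}$ within $o(M/\eta)$ iterations.

\subsection{Condition for mean-square convergence}

A second moment counts bursts of every length, however rare they are. It therefore sees only
\[
h_{\rm ms}=\inf_nh_n^-=\min\Big\{p+q,\ \frac{\ell+q}2+d\Big\}.
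\]

\begin{myPro}\label{ms}
Assume A1--A3, $h<\ell$ and $\xi=0$. Then $\E\,\Err(i)^2$ tends to zero exponentially if $h<h_{\rm ms}$, and is unbounded if $h>h_{\rm ms}$. Moreover, for \emph{every} combination matrix and every step size,
\begin{equation}\label{mslow}
\E\|\rho(i+1)\|^2\ge\frac{\eta^2\min_kW_{kk}^2}{2QL}\,\E\|\rho(i)\|^2 .
\end{equation}
\end{myPro}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\subsection{Further analysis of speedup}

We have $h_0^-=p+q$, $h_0^+>\ell$ and $h_1^+=2(p+q)>h_0^-$. The intervals for $n=0$ and $n=1$ therefore cover every $h<\ell$ above $\min\{h_0^-,h_1^-\}$. Since $h_1^-=(1+2q+2d)/3$, every stable step size satisfies
\[
\eta\prec M^{1/3}(QD)^{2/3},
\]
whatever the number of nodes. For sparse networks and small batches, the full picture is as follows.

\begin{myCor}\label{cor}
In Theorem~\ref{main} let $q=d=0$, and put
\[
\ell_n=\frac{4n+1}{2n(n+2)},\qquad \ell_n'=\frac{4n-3}{2n^2+2n-3}.
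\]

(i) If $p\le1/3$, then $h<p$ is stable and $p<h<\ell$ is unstable.

(ii) If $p>1/3$ and $\ell_{n+1}<\ell<\ell_n$, instability first occurs at $h_n^-=(p+n\ell)/(2n+1)$. This exponent satisfies
\[
h_{\rm ms}=\ell/2<h_n^-\le1/3<\min\{p,1/2\}.
\]

(iii) For every $n\ge2$ the interval $\ell_n'<\ell<\ell_n$ is nonempty. On it,
\[
h_n^-<h_n^+<h_{n-1}^-<\ell .
\]
The exponent $h$ is stable below $h_n^-$, unstable between $h_n^-$ and $h_n^+$, and stable again between $h_n^+$ and $h_{n-1}^-$.
\end{myCor}
\begin{IEEEproof}
The number $h_n^-$ is the mean of $p$ and $\ell/2$ with weights $1$ and $2n$. It is at least $p$ if $p\le1/3$, which gives (i). Otherwise it decreases strictly to $\ell/2$, and $h_1^-=1/3$.

Substituting $p=1-\ell$ in Eq.~(\ref{ends}) gives three equivalences for $n\ge1$. First, $h_n^-<h_n^+$ if and only if $\ell<\ell_n$. Second, $h_n^+<h_{n-1}^-$ if and only if $\ell>\ell_n'$. Third, $h_n^-<\ell$ if and only if $(n+2)\ell>1$.

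The sequences $\ell_n$ and $h_n^+$ decrease. Also $(n+2)\ell_{n+1}>1$ and $(n+1)\ell_n'>1$, and $\ell_n-\ell_n'$ has the sign of $2n-3$. Parts (ii) and (iii) now follow from Theorem~\ref{main}.
\end{IEEEproof}

\subsection{Effect of regularization and of the repeat guard}

A small zero attractor does not move the boundaries.

\begin{myPro}\label{reg}
Let $\xi>0$. In case (a) of Theorem~\ref{main}, for each $i$, Eq.~(\ref{conv}) holds with $M^6\mu\xi\delta$ added to its right side, with probability $1-o(1)$ uniformly in $i$. In case (b), Eq.~(\ref{div}) holds whenever $\mu\xi\delta\le M^{-2}\Err(0)$.
\end{myPro}
\begin{IEEEproof}See Appendices C and D.\end{IEEEproof}

The guard, in contrast, enlarges the stable range by a power of $M$.

\begin{myTheo}\label{guard}
Assume A1--A3, $\xi=0$ and $h<\min\{p+q,(1+q)/2\}$. For every $\epsilon>0$ and all $i$, Algorithm~1 satisfies
\[
\E\,\Err(i)^2\le M^4\exp\big(-i\eta M^{-1-\epsilon}\big)\Err(0)^2 .
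\]
\end{myTheo}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

For $q=d=0$, this is the whole range of exponents that fresh-data theory predicts.

\section{Examples}

Table~\ref{tab} evaluates the results for $q=d=0$. Its entries are computed from the formulas above and are not simulations. The last column is both the fresh-data prediction and the range that Theorem~\ref{guard} proves for the guarded algorithm.

\begin{table}[h]
\centering
\caption{Step size exponents for $P=M^p$}\label{tab}
\begin{tabular}{cccc}
\toprule
$p$ & $h_{\rm ms}$ & Stable $h<\ell$ for Eq.~(\ref{alg}) & With guard\\
\midrule
0.30 & 0.30 & $[0,0.30)$ & $[0,0.30)$\\
0.40 & 0.30 & $[0,1/3)$ & $[0,0.40)$\\
0.44 & 0.28 & $[0,0.312)\cup(0.32,1/3)$ & $[0,0.44)$\\
0.50 & 0.25 & $[0,0.30)$ & $[0,0.50)$\\
0.60 & 0.20 & $[0,9/35)$ & $[0,0.50)$\\
\bottomrule
\end{tabular}
\end{table}

Without the guard, adding nodes first helps, then has no effect, and finally slows the algorithm down. The saturation agrees qualitatively with the mini-batch experiments of \cite{He}. The windows in which stability returns are narrow, and we do not claim that they are visible at the sizes simulated there.

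\section{Conclusion}

We have determined the stability exponents of mini-batch diffusion LMS on stored Gaussian data, with no independence assumption. Stability is decided by the bursts of repeated draws that occur within one convergence time. This gives a cube-root limit on speedup, a polynomial gap between typical and mean-square behaviour, and disconnected sets of stable step sizes. A local guard removes the bursts.

Three questions remain open. Theorem~\ref{main} does not cover slowly mixing networks, or step sizes beyond the mean-stability limit of a single node. Also, instability is proved in the sense of Eq.~(\ref{div}); we have not shown that the top Lyapunov exponent is positive at fixed $M$.

\appendices

\section{Proofs of Lemmas \ref{data} and \ref{dec}}

\emph{Lemma \ref{data}.} For $n\le N$, the singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite{Davidson}. This gives Eq.~(\ref{D1}). Applying it to the rows of each pair of nodes with $t=\sqrt L$, and taking a union bound, gives Eq.~(\ref{D2}).

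The vector $U\Theta^\dagger y=\sqrt{M/N}\,y$ has i.i.d.\ centered Gaussian entries. With high probability its $l_1$ norm is thus at least $\sqrt M/2$ times its $l_2$ norm. With Eq.~(\ref{D1}) this gives Eq.~(\ref{D4}).

For Eq.~(\ref{D3}), fix a set $J$ of $\lfloor c_2M\rfloor$ rows, with $c_2<1/2$, and condition on these rows. For a unit vector $w$ in their span, let
\[
f(w)=\sqrt N\sum_{j\notin J}|u_j^Tw|,\qquad \bar f=\sqrt{2/\pi}\,(M-|J|).
\]
By Gaussian concentration, $|f(w)-\bar f|\le\bar f/10$ except with probability $2e^{-c_3M}$, where $c_3$ is absolute. If this holds on a $1/4$-net, which can be chosen with at most $9^{|J|}$ points, then $f\ge\bar f/2$ on the unit sphere of the span. For small $c_2$, a union bound covers all $J$.

Taking $w$ proportional to $U^Tz$ now yields $\|Gz\|_1\ge c_4MN^{-1/2}\|z\|$ for every $z$ with at most $|J|$ nonzero entries. For general $z$, let $z''$ be what remains after deleting its $|J|$ largest entries in modulus. Then $\|z''\|\le\|z\|_1/\sqrt{|J|}$ and $\|Gz''\|_1\le9\sqrt M\|z''\|$. The triangle inequality gives Eq.~(\ref{D3}).

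\emph{Lemma \ref{dec}.} Eq.~(\ref{alg}) gives
\[
e_k(i+1)=\sum_lW_{kl}\Big[e_l(i)-\sum_{j:\,k(j)=l}\frac{\zeta_j(i)}{\pi_l}u_j+f_l(i)\Big],
\]
where the attractor contributes $\|f_l(i)\|\le\mu\xi\delta\sqrt N$. Since $V^{(t+t')}=V^{(t)}V^{(t')}$, the absolute row sums of $V^{(t)}$ are at most $4\cdot2^{-t/t_0}\le4e^{-t/\tau}$. Unrolling the recursion and subtracting Eq.~(\ref{mrec}), we get
\begin{equation}\label{unroll}
e_k(i)=m(i)-\sum_{t\ge1}\sum_j\frac{V^{(t)}_{k,k(j)}}{\pi_{k(j)}}\zeta_j(i-t)u_j+\tilde e_k(i),
\end{equation}
with $\|\tilde e_k(i)\|\le\Delta(i)$. Eq.~(\ref{ebound}) follows by Cauchy--Schwarz.

For $t\ge1$, both $(W^t)_{kk}$ and $\pi_k$ are averages of entries of $W$. Hence $|V^{(t)}_{kk}|\prec1/D$, and Eq.~(\ref{abound}) follows from $\omega P/D=g$.

By Eq.~(\ref{unroll}), $\chi(i)$ equals $-\sum_tK_t\zeta(i-t)$ plus a vector of norm at most $3\sqrt P\Delta(i)$. The block $[kl]$ of $K_t$ is $V^{(t)}_{kl}\pi_l^{-1}$ times $(G-I)_{[kl]}$ if $t\le\tau$, and times $G_{[kl]}$ if $t>\tau$.

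The absolute column sums of $V^{(t)}$ are $\prec1$, because $\sum_k(W^t)_{kl}\le\pi_l/\min_k\pi_k$. For $t\le\tau$, Eq.~(\ref{D2}) and the Schur test applied to the block norms give $\|K_t\|\prec\sqrt P$. For $t>\tau$,
\[
\|K_t\|\prec P^{3/2}2^{-t/t_0}\le\sqrt Pe^{-t/\tau}.
\]
Cauchy--Schwarz now gives Eq.~(\ref{chibound}).

\section{A Weighted Estimate}

Both parts of Theorem~\ref{main} use one estimate. It says that the echo is small in first moment, even when it is large in second moment.

Fix a time $i_0$ and condition on $\mathcal F_{i_0}$. Sums over $i$ run over $i_0\le i<i_0+T$, where $T$ is finite. Let $\alpha_i\ge0$ be $\mathcal F_i$-measurable weights with
\[
\alpha_{i_0}=1,\qquad\alpha_{i+1}\le\Big(1+\frac1{2\tau}\Big)\alpha_i .
\]
Let $\beta\in\mathbb R^M$ be a fixed nonnegative vector and $\phi(i)=|r(i)|+\beta$. Absolute values of vectors are taken entrywise. Define the finite quantities
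\begin{align*}
\sA&=\E\sum\alpha_{i+1}\|\zeta(i)\|^2,\\
\sR&=\omega s\,\E\sum\alpha_i\|\phi(i)\|^2,\\
\sC&=\omega s\,\E\sum\alpha_i\|\chi(i)\|^2,\\
\sX&=\E\sum\alpha_i\langle|\zeta(i)|,\phi(i)\rangle,\\
\sY&=\omega s\,\E\sum\alpha_i\langle|a(i)|,\phi(i)\rangle,\\
\sI&=\E\sum\alpha_i\Delta(i)^2+\max_{0\le i<i_0}\big(\|\zeta(i)\|^2+\|\phi(i)\|^2\big).
\end{align*}
An empty maximum is zero. Note that $\sA$ uses the weight \emph{after} the correction.

\begin{myLem}\label{weighted}
We have $\sC\prec(\eta/L)(\sA+\sI)$. If $h<\ell$, then also
\[
\sY\prec\frac\eta L(\sR+\sA+\sI),\qquad \sX\prec\sR+\frac\eta L(\sA+\sI).
\]
\end{myLem}
\begin{IEEEproof}
Put $\alpha_i=1$ for $i<i_0$. For $t\ge1$,
\[
\alpha_i\le e^{t/(2\tau)}\min\{\alpha_{i-t},\alpha_{i-t+1}\}.
\]
Multiply Eq.~(\ref{chibound}) by $\omega s\alpha_i$ and sum. Since $\omega sP=\eta/L$, the first claim follows.

For $1\le t\le\min(\tau,i)$, Eq.~(\ref{mrec}) gives $\|\phi(i)-\phi(i-t)\|\le9\sum_{t'=1}^{\tau}\|\zeta(i-t')\|$. Therefore
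\begin{align*}
\langle|\zeta(i-t)|,\phi(i)\rangle\le{}&\langle|\zeta(i-t)|,\phi(i-t)\rangle\\
&+9\tau\sum_{t'=1}^\tau\|\zeta(i-t')\|^2 .
\end{align*}
Together with Eq.~(\ref{abound}) and $gs\le\eta/L$, this yields $\sY\prec(\eta/L)(\sX+\sA+\sI)$.

Next, $\E[\,|\zeta_j(i)|\mid\mathcal F_i]=\omega_js|\rho_j(i)|$ and $|\rho|\le\phi+|a|+|\chi|$. Hence $\sX\prec\sR+\sC+\sY$. Substitute the bounds on $\sC$ and $\sY$. Since $\eta/L\ll1$, the term in $\sX$ on the right can be absorbed, and both claims follow.
\end{IEEEproof}

We also use the energy identity
\begin{equation}\label{energy}
\|m(i+1)\|^2=\|m(i)\|^2-2\langle r(i),\zeta(i)\rangle+\|U^T\zeta(i)\|^2 .
\end{equation}

\section{Proof of Convergence}

Let $\xi=0$, and allow arbitrary initial estimates. Let $n$ be the largest integer with $h\le h_n^+$. By hypothesis,
\[
\Lambda:=\max_{0\le l\le n}\Lambda_l\ll1,\qquad F_{n+1}\ll1 .
\]
In particular $\omega=\Lambda_0\ll1$. It suffices to treat $\epsilon<1/4$ so small that $F_{n+1}\le M^{-\epsilon}$. Put $\nu=M^{-\epsilon/2}\omega s$.

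\emph{Step 1: weights that discount long bursts.} Extend the independent batches to negative times, keeping $\zeta=0$ there. The \emph{depth} of row $j$ at time $i$ is the largest $l$ such that $j$ was drawn at times $i_1>\dots>i_l$ before $i$, with all the gaps $i-i_1,\dots,i_{l-1}-i_l$ at most $\tau$. It is $\mathcal F_i$-measurable.

Call time $i$ \emph{bad} if some row of depth greater than $n$ is drawn at time $i$. The indicators of bad times form a stationary ergodic sequence, and
\begin{equation}\label{bad}
\Prob(i\text{ is bad})\le Ms(\tau s)^{n+1}\prec\omega sF_{n+1}\ll\nu .
\end{equation}
Apply Appendix B with $i_0=0$, $\beta=0$ and
\[
\alpha_{i+1}=\begin{cases}M^{-3}\alpha_i,&i\text{ bad},\\(1+\nu)\alpha_i,&\text{otherwise.}\end{cases}
\]
Then $\sI\prec\Err(0)^2$, and $\sI=0$ for the zero start.

\emph{Step 2: the corrections are small.} Let $\sA_l$ be the part of $\sA$ that comes from draws of depth at most $l$, and put $\sA_{-1}=0$. If row $j$ has depth at most $l$ at time $i$, then every correction in its echo (\ref{echo}) was made at depth at most $l-1$. Use $\alpha_{i+1}\le2\alpha_i$, the identity $\E[\zeta_j^2\mid\mathcal F_i]=\omega_j^2s\rho_j^2$, and Eq.~(\ref{abound}). They give
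\begin{equation}\label{grade}
\sA_l\prec\omega(\sR+\sC)+g^2s\,\sA_{l-1}.
\end{equation}
Thus $\sA_n\prec\Lambda(\sR+\sC)$. Deeper draws occur only at bad times, so the same computation gives
\[
\sA-\sA_n\prec M^{-3}\big[\omega(\sR+\sC)+g^2s\,\sA\big].
\]
Since $g^2s\prec M^2$, we obtain $\sA\prec\Lambda(\sR+\sC)$. Lemma~\ref{weighted} then gives
\begin{equation}\label{small}
\sA+\sC+\sY\ll\sR+\sI .
\end{equation}

\emph{Step 3: weighted energy decay.} Insert $\rho=r+a+\chi$ into Eq.~(\ref{energy}) and use $2|r_j\chi_j|\le r_j^2+\chi_j^2$:
\begin{equation}\label{diss}
\begin{aligned}
\|m(i+1)\|^2\le{}&\Big[\|m\|^2-\sum_j\omega_jb_jr_j^2\Big]+9\|\zeta\|^2\\
&+\sum_j\omega_jb_j\big(2|r_ja_j|+\chi_j^2\big).
\end{aligned}
\end{equation}
The right side is evaluated at time $i$. Multiply by $\alpha_{i+1}$. The square bracket is nonnegative because $\omega\ll1$. On that bracket and on the last sum, we may therefore replace $\alpha_{i+1}$ by its $\mathcal F_i$-measurable upper bound $(1+\nu)\alpha_i$. Taking expectations and summing gives
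\begin{align*}
\E\alpha_T\|m(T)\|^2\le{}&\|m(0)\|^2+M^{o(1)}(\sA+\sC+\sY)\\
&-\Big(\frac{\min_j\omega_j}\omega-\frac{\nu}{c_0^2\omega s}\Big)\sR .
\end{align*}
The factor in parentheses is $\asymp1$. By Eq.~(\ref{small}),
\begin{equation}\label{decay}
\E\alpha_T\|m(T)\|^2+M^{-o(1)}\sR\le\|m(0)\|^2+\sI .
\end{equation}
Hence $\sA\prec\Err(0)^2$. Eq.~(\ref{ebound}) now gives, uniformly in $T$,
\begin{equation}\label{final}
\E\alpha_T\Err(T)^2\prec P^2\Err(0)^2 .
\end{equation}

\emph{Step 4: removing the weights.} Let $\Phi(T,0)$ be the linear map from the stacked errors at time $0$ to those at time $T$. It acts on a space of dimension $MP$. The weights do not depend on the initial state, so summing Eq.~(\ref{final}) over an orthonormal basis gives $\E\alpha_T\|\Phi(T,0)\|^2\prec M^5$. By Markov's inequality,
\begin{equation}\label{markov}
\sum_{T\ge0}\Prob\big(\alpha_T\|\Phi(T,0)\|^2>M^7e^{\nu T/4}\big)\prec\frac1{M^2\nu}\ll1 .
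\end{equation}

Let $B_T$ count the bad times in $[0,T)$. For a nonnegative stationary sequence, the maximal ergodic inequality \cite{Durrett} bounds the probability that some running average exceeds $\lambda$ by the mean divided by $\lambda$. By Eq.~(\ref{bad}), with probability $1-o(1)$ we thus have $B_T\le\nu T/\log^2M$ for all $T$. By the ergodic theorem, this also holds almost surely for all large $T$. Whenever it holds,
\[
\alpha_T\ge(1+\nu)^TM^{-4B_T}\ge e^{3\nu T/4}.
\]
Combining this with Eq.~(\ref{markov}) gives
\begin{equation}\label{op}
\|\Phi(T,0)\|\le M^{7/2}e^{-\nu T/4}
\end{equation}
for all $T$ with probability $1-o(1)$. By the Borel--Cantelli lemma, it also holds almost surely for all large $T$. This proves both assertions about Eq.~(\ref{conv}).

\emph{Step 5: sharpness of the time scale.} Take the zero start and $T=\lfloor M^{1-\epsilon}/\eta\rfloor$. Eq.~(\ref{decay}) gives $\E\alpha_i\|m(i)\|^2\le\|m(0)\|^2$ for every $i$. Hence
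\[
\sX\prec\sR\prec M^{-\epsilon}\|m(0)\|^2 .
\]
With probability $1-o(1)$ there is no bad time before $T$, and then all the weights are at least one. By Markov's inequality and Eq.~(\ref{energy}), with probability $1-o(1)$ we have $\|m(i)\|^2\ge(1-o(1))\|m(0)\|^2$ for all $i\le T$. Since $\Err(i)\ge\|m(i)\|$, with equality at $i=0$, Theorem~\ref{main}(a) is proved.

\emph{Step 6: regularization.} Fix $i$. By stationarity, Eq.~(\ref{markov}) also applies to $\Phi(i,i-T)$, with the weights started at $i-T$. The maximal inequality applies to the reversed sequence of bad times. So with probability $1-o(1)$, Eq.~(\ref{op}) holds for all the maps $\Phi(i,i-T)$ at once.

For $\xi>0$, each iteration adds an input of norm at most $\mu\xi\delta\sqrt N$ at each node. The total effect of these inputs on $\Err(i)$ is $O(M^4\sqrt N\mu\xi\delta/\nu)$, which is at most $M^6\mu\xi\delta$. This proves the first part of Proposition~\ref{reg}.

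\section{Proof of Blow-Up}

We allow $\mu\xi\delta\le M^{-2}\Err(0)$, so the argument also proves the second part of Proposition~\ref{reg}.

If $h>p+q$, take $n=0$. Otherwise take $n$ as in the hypothesis. In that case $\omega\prec1$ and $n\ge1$, and $\Lambda_n\gg1$ implies
\begin{equation}\label{big}
g^2s\gg1,\qquad g\gg1,\qquad P/D=g/\omega\gg1 .
\end{equation}
In both cases, choose $\epsilon>0$ so that $\Lambda_n$, $F_n$ and $L/\eta$ are all at least $M^{2\epsilon}$. Put
\[
T=\lfloor M^{1-\epsilon}/\eta\rfloor,\qquad H=4/\vartheta .
\]
Then $T\to\infty$, $T\le M$, $T\omega s\asymp M^{-\epsilon}$ and $4\le H\prec1$.

Call a time $i_0$ a \emph{spread record} if
\begin{gather*}
\|m(i)\|\le\|m(i_0)\|\quad\text{for all }0\le i\le i_0,\\
\|r(i_0)\|_1\ge\vartheta\sqrt M\|m(i_0)\| .
\end{gather*}
Time $0$ is a spread record by Eq.~(\ref{D4}).

\begin{myLem}\label{stage}
Condition on a history for which $i_0$ is a spread record and $\sum_{i_0\le i<i_0+T}\Delta(i)^2\prec\|m(i_0)\|^2$. Let $\sigma$ be the first later time with $\|m(\sigma)\|\ge H\|m(i_0)\|$. With probability at least $1-M^{-\epsilon/4}$, we have $\sigma\le i_0+T$ and $\sigma$ is a spread record.
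\end{myLem}

\begin{IEEEproof}
Rescale so that $\|m(i_0)\|=1$.

\emph{Step 1: bounds up to the exit time.} Let $\varsigma$ be the sign vector of $r(i_0)$. Apply Appendix B with
\[
\alpha_i=\mathbf1\{i<\sigma\},\qquad \beta=M^{-1/2}\big(\mathbf1+|G\varsigma|\big).
\]
We have $\|\phi(i)\|\le3H+10$ for $i<\sigma$. The record property gives $\|\zeta(i)\|\le2/c_0$ for $i<i_0$. Hence $\sI\prec1$ and $\sR\prec M^{-\epsilon}$.

Sum Eq.~(\ref{energy}) over the times in the window with $i+1<\sigma$. This gives $c_0^2\sA\le H^2+2\sX$. Together with Lemma~\ref{weighted},
\[
\sA\prec1,\qquad\sX\prec M^{-\epsilon},\qquad\sC\prec M^{-2\epsilon}.
\]
The correction that causes the exit is included in $\sX$ and excluded from $\sA$. By Markov's inequality, except with probability $M^{-\epsilon/3}$,
\begin{align}
\sum\alpha_i\langle|\zeta(i)|,\phi(i)\rangle&\le M^{-\epsilon/2},\label{E1}\\
\sum\alpha_{i+1}\|\zeta(i)\|^2&\le M^{\epsilon/2},\label{E2}\\
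\sum\alpha_i\|\chi(i)\|^2&\le M^{-\epsilon/2}T .\label{E3}
\end{align}

\emph{Step 2: the exit time is a spread record.} Suppose that Eq.~(\ref{E1}) holds and $\sigma\le i_0+T$. Put $z=\sum_{i_0\le i<\sigma}\zeta(i)$. Since $\beta_j\ge M^{-1/2}$, we have $\|z\|_1\le M^{-\epsilon/2}\sqrt M$. On the other hand,
\[
\|z\|\ge(\|m(\sigma)\|-1)/3\ge\|m(\sigma)\|/6 .
\]
Now $r(\sigma)=r(i_0)-Gz$, so Eq.~(\ref{D3}) gives
\[
\frac{\|r(\sigma)\|_1}{\sqrt M}\ge2\vartheta\|m(\sigma)\|-o(1)-3\ge\vartheta\|m(\sigma)\| .
\]
The last step uses $\vartheta\|m(\sigma)\|\ge4$. The record property at $\sigma$ is immediate.

It remains to show that the following event $\Omega$ is unlikely: Eqs.~(\ref{E1})--(\ref{E3}) hold and $\sigma>i_0+T$. On $\Omega$, all the weights equal one.

\emph{Step 3: many rows can start a burst.} On $\Omega$, Eq.~(\ref{E1}) and the choice of $\beta$ give, throughout the window,
\[
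\|r(i)\|_1\ge\langle\varsigma,r(i)\rangle\ge(\vartheta-M^{-\epsilon/2})\sqrt M\ge\vartheta\sqrt M/2 .
\]
Also $\|r(i)\|\le3H$. Put $\gamma=\vartheta/(8\sqrt M)$. By Cauchy--Schwarz, at each time at least $(\vartheta/(12H))^2M$ rows satisfy $|r_j(i)|\ge2\gamma$.

Let $\mathcal S_0$ be the set of pairs $(j,i)$ such that $i_0\le i<i_0+T/2$, row $j$ was not drawn in the previous $\tau$ iterations, and $|\rho_j(i)|\ge\gamma$. At any time, at most $\tau sM\ll M$ rows were drawn that recently, and all other rows have $a_j=0$. By Eq.~(\ref{E3}), the number of pairs with $|\chi_j(i)|>\gamma$ is $\ll TM$. Hence on $\Omega$ we have $|\mathcal S_0|\ge J_0$, for a deterministic integer $J_0\asymp TM$.

\emph{Step 4: many bursts develop.} Put $g_0=\eta\min_kW_{kk}/(4Q)\asymp g$. For $0\le l\le n$, let $\mathcal S_l'$ consist of the pairs $(j,i)\in\mathcal S_l$ with $b_j(i)=1$. For $l<n$, let $\mathcal S_{l+1}$ consist of the pairs $(j,i+1)$ such that
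\[
(j,i)\in\mathcal S_l'\quad\text{and}\quad|\rho_j(i+1)|\ge g_0|\rho_j(i)| .
\]
All these pairs lie in the window. Membership of $(j,i)$ in $\mathcal S_l$ is $\mathcal F_i$-measurable, and it implies $|\rho_j(i)|\ge g_0^l\gamma$.

Put $J_{l+1}=\lfloor sJ_l/4\rfloor$. For $l\le n$,
\[
sJ_l\asymp TMs^{l+1}\succ M^{-\epsilon}F_n\ge M^\epsilon .
\]
Sum $b_j(i)-s$ over the first $J_l$ pairs of $\mathcal S_l$, ordered by time and then by row, or over all its pairs if there are fewer. This sum is a martingale in time. Indicators at the same time are nonpositively correlated, so its variance is at most $sJ_l$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
\Prob\big(|\mathcal S_l|\ge J_l,\ |\mathcal S_l'|<sJ_l/2\big)\le\frac4{sJ_l}\prec M^{-\epsilon}.
\end{equation}

Next let $l<n$, $(j,i)\in\mathcal S_l'$ and $k=k(j)$. Row $j$ was drawn at the times $i-l,\dots,i$, and not in the $\tau$ iterations before them. So
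\[
a_j(i+1)=-\frac\eta Q\sum_{t=1}^{l+1}V_{kk}^{(t)}\rho_j(i+1-t).
\]
By Eq.~(\ref{big}), $\pi_k\ll W_{kk}$. The term $t=1$ therefore has modulus at least $3g_0|\rho_j(i)|$. Each other term has modulus $\prec(g/g_0)|\rho_j(i)|$, and $g_0\gg1$. Thus $|a_j(i+1)|\ge2g_0|\rho_j(i)|$.

It follows that $(j,i+1)$ can fail to belong to $\mathcal S_{l+1}$ only if
\[
|r_j(i+1)+\chi_j(i+1)|\ge g_0^{l+1}\gamma .
\]
On $\Omega$ we have $\sum_i\|r(i)+\chi(i)\|^2\prec T$. The number of such pairs is therefore $\prec TMg^{-2(l+1)}$, which is $\ll sJ_l$ because $g^2s\gg1$. So on $\Omega$, $|\mathcal S_l'|\ge sJ_l/2$ implies $|\mathcal S_{l+1}|\ge J_{l+1}$.

\emph{Step 5: contradiction.} Suppose that $\Omega$ occurs and none of the $n+1$ events in Eq.~(\ref{cheb}) does. By induction, $|\mathcal S_n'|\succ TMs^{n+1}$. Each pair in $\mathcal S_n'$ has $\zeta_j(i)^2\succ\omega^2g^{2n}/M$. Therefore
\[
\sum_i\|\zeta(i)\|^2\succ(T\omega s)\Lambda_n\succ M^\epsilon ,
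\]
which contradicts Eq.~(\ref{E2}). Thus $\Prob(\Omega)\prec M^{-\epsilon}$, and the lemma follows.
\end{IEEEproof}

Apply Lemma~\ref{stage} successively, starting at time $0$. If the first $t-1$ stages succeed, then stage $t$ lies within $[0,tT]$ and starts with $\|m\|\ge4^{t-1}\Err(0)$. During this stage,
\[
\Delta(i)\le tM\mu\xi\delta\sqrt N\prec tM^{-1/2}\Err(0),
\]
so the hypothesis on $\Delta$ holds uniformly in $t$.

Hence $t$ stages succeed with probability at least $(1-M^{-\epsilon/4})^t$. At the end $i$ of the last stage,
\[
\Err(i)\ge\|m(i)\|-\Delta(i)\ge(4^t-t)\Err(0)\ge2^t\Err(0).
\]
This is Eq.~(\ref{div}) with $c=\epsilon/4$.

\section{Proofs of Proposition \ref{ms} and Theorem \ref{guard}}

Throughout this appendix take $i_0=0$, $\beta=0$, $\nu=M^{-\epsilon/2}\omega s$ and the deterministic weights $\alpha_i=(1+\nu)^i$. For the zero start, $\sI=0$.

\emph{Proposition \ref{ms}.} If $h<h_{\rm ms}$, then $\omega\ll1$ and $g^2s\ll1$. The computation behind Eq.~(\ref{grade}), with no restriction on depth, gives
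\[
\sA\prec\omega(\sR+\sC)+g^2s\,\sA .
\]
So Eq.~(\ref{small}) holds. Step 3 of Appendix C then yields Eq.~(\ref{final}), which is exponential mean-square convergence.

For Eq.~(\ref{mslow}), condition on $\mathcal F_i$. The residuals $\rho_{[k]}(i+1)$ of node $k$ contain the term
\[
-\frac{\eta W_{kk}}Q\,G_{[kk]}\,{\rm diag}(\rho_{[k]}(i))\,b_{[k]}(i).
\]
All their other terms are conditionally independent of $b_{[k]}(i)$. The covariance of $b_{[k]}(i)$ is $\frac{s(1-s)L}{L-1}(I-\mathbf1\mathbf1^T/L)$. Hence the total conditional variance of $\rho_{[k]}(i+1)$ is at least
\begin{align*}
\frac{\eta^2W_{kk}^2}{Q^2}s(1-s)\Big(&\|G_{[kk]}{\rm diag}(\rho_{[k]}(i))\|_F^2\\
&-\frac1L\|G_{[kk]}\rho_{[k]}(i)\|^2\Big).
\end{align*}
By Eq.~(\ref{D2}), the expression in parentheses is $(1-o(1))\|\rho_{[k]}(i)\|^2$. Summing over $k$ proves Eq.~(\ref{mslow}).

If $h>(\ell+q)/2+d$, the factor in Eq.~(\ref{mslow}) is $\gg1$, and $\rho(0)\ne0$. If $p+q<h<\ell$, Eq.~(\ref{div}) gives $\sum_{i\le tM}\E\,\Err(i)^2\ge3^t\Err(0)^2$ for all $t$. In both cases the second moment is unbounded.

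\emph{Theorem \ref{guard}.} Let $\kappa_j(i)$ indicate that row $j$ was not drawn in the previous $\tau$ iterations. It is $\mathcal F_i$-measurable. The guard replaces $b_j$ by $\kappa_jb_j$ in the definition of $\zeta_j$. Lemma~\ref{dec} and the first claim of Lemma~\ref{weighted} remain valid, and $\kappa_ja_j=0$. Thus
\[
\sA\prec\omega(\sR+\sC),\qquad\sC\prec(\eta/L)\sA .
\]
By hypothesis, $\omega\ll1$ and $\omega\eta/L=\eta^2/(QM)\ll1$. Hence $\sA+\sC\ll\sR$.

Eq.~(\ref{diss}) now holds with $\kappa_jb_j$ in place of $b_j$, and its echo term vanishes. It remains to bound the part of $\sR$ that is lost on skipped rows. We have
\begin{align*}
\sum_j(1-\kappa_j(i))r_j(i)^2\le2\sum_{t=1}^{\min(\tau,i)}\Big[&\sum_jb_j(i-t)r_j(i-t)^2\\
&+\|r(i)-r(i-t)\|^2\Big].
\end{align*}
Multiply by $\omega s\alpha_i$, take expectations and sum. The lost part is $\prec s\sR+\omega s\sA\ll\sR$. Step 3 of Appendix C therefore gives Eq.~(\ref{final}) again. Since $\alpha_T\ge\exp(T\eta M^{-1-\epsilon})$, the theorem follows.

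\end{document}
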